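\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates and Non-Acceleration of Inertial Dynamics and Momentum Methods for Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the worst-case decay rate of the heavy ball system on strongly quasiconvex functions with modulus $\gamma$ and $L$-Lipschitz gradient. For every friction $\alpha>0$ it equals $\alpha\gamma/(L+\alpha^2)$ up to an absolute constant, against $\alpha\gamma/(\gamma+\alpha^2)$ for strongly convex functions. Hence no choice of $\alpha$ accelerates. Hessian-driven damping does not restore acceleration, and the vanishing damping $\alpha/t$ guarantees only the rate $t^{-\Theta(\alpha\gamma/L)}$. In discrete time, we show that a method with constant coefficients and finite memory either improves on gradient descent by at most a factor depending on its memory, or has a periodic orbit on a strongly quasiconvex function of two variables. In particular, Nesterov's method with its usual parameters need not converge.
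\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ have an $L$-Lipschitz gradient. The classical inertial approaches to the problem
\[
\min_{x\in\R^n} h(x)
\]
are the second-order system
\begin{equation}\label{ode}
\ddot x(t)+\alpha\dot x(t)+\beta\,\frac{d}{dt}\nabla h(x(t))+\nabla h(x(t))=0,
\end{equation}
with friction $\alpha>0$ and Hessian-driven damping $\beta\ge0$ (see \cite{AABR,P2}), and the methods with memory $m$,
\begin{equation}\label{method}
x_{k+1}=\sum_{j=0}^{m-1}a_jx_{k-j}-\sum_{j=0}^{m-1}b_j\nabla h(x_{k-j}),\qquad \sum_{j=0}^{m-1}a_j=1 .
\end{equation}
If $h$ is strongly convex with modulus $\gamma$, then \eqref{ode} with $\beta=0$ and $\alpha=2\sqrt\gamma$ decays at a rate of order $\sqrt\gamma$ (see \cite{ADR,PT} for precise constants). An explicit scheme uses time steps of order $1/\sqrt L$, so this corresponds to a factor $1-\Theta(\sqrt{\gamma/L})$ per iteration, which Nesterov's method attains \cite{Nes}. On the same scale, the factor $1-\Theta(\gamma/L)$ of gradient descent corresponds to the rate $\gamma/\sqrt L$.

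Lara, Marcavillaca and Vuong \cite{LMV} carried inertial dynamics over to the strongly quasiconvex functions of Polyak \cite{P} (see the survey \cite{GLM}). They proved exponential convergence of \eqref{ode} for $\beta=0$ and linear convergence of the heavy ball method, and they proposed accelerated methods as the next goal. Linear convergence has since been obtained for Nesterov-type schemes, for explicit and implicit Hessian-driven damping, and for larger classes of functions \cite{GSH,HLMV,KL}. Vanishing damping is left as a question in \cite{GSH}. To our knowledge, none of these guarantees has the accelerated order.

The known obstructions do not decide whether better guarantees exist. The lower bounds under the Polyak-{\L}ojasiewicz inequality \cite{YFL}, the restricted secant inequality \cite{GE} and quasar-convexity \cite{HSS}, and the limits on certifiable rates for sector-bounded gradients \cite{LS}, concern classes whose sublevel sets need not be convex. The cycles of \cite{GTD,LRP} occur on strongly convex functions. They apply to the heavy ball method, but not to \eqref{ode} or to Nesterov's method, which do accelerate on such functions. We therefore ask whether some tuning of \eqref{ode} or \eqref{method} accelerates on strongly quasiconvex functions, and we prove that none does.\\

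Our first contribution is the worst-case rate of \eqref{ode} for $\beta=0$ and every $\alpha>0$. It is of order
\[
\frac{\alpha\gamma}{L+\alpha^2}
\]
(Theorem \ref{th:ode}). The best friction is thus of order $\sqrt L$ and gives $\gamma/\sqrt L$. The usual choice $\alpha=2\sqrt\gamma$ is worse than this by a further factor $\sqrt{L/\gamma}$. For $\beta>0$ the rate is at most of order $\gamma(\beta+1/\sqrt L)$. For the damping $\alpha/t$, the best dimension-free exponent is of order $\alpha\gamma/L$ (Theorem \ref{th:avd}).\\

Our second contribution covers all methods \eqref{method}. A method that beats gradient descent on quadratic functions by more than a factor $C_m$ has a periodic orbit on a strongly quasiconvex function in the plane (Theorem \ref{th:disc}). So gradient descent has the optimal order among the methods \eqref{method} with any fixed memory.\\

The slow trajectories exploit the fact that a strongly quasiconvex function with minimizer $0$ may have height of order $L\|x\|^2$ at a point where its slope is of order $\gamma\|x\|$. We arrange such points along a long path which keeps entering new coordinates. The ball slowly uses up this height to overcome friction, while its distance to the minimizer hardly changes. The main difficulty is to complete the path to a function with convex sublevel sets without losing any power of $L/\gamma$.

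Section \ref{sec:2} collects the known results that we use. Section \ref{sec:3} constructs strongly quasiconvex functions with prescribed gradients along curves. Section \ref{sec:4} treats the continuous dynamics, and Section \ref{sec:5}, which is independent of Sections \ref{sec:3} and \ref{sec:4}, treats the discrete methods.

\section{Preliminaries}\label{sec:2}

Norms of vectors are Euclidean, and derivatives are measured in the associated operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. Unless stated otherwise, $c$ and $C$ denote positive absolute constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. No constant depends on the dimension. We fix a smooth $\varrho:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and has support in $]-2,2[$.

A function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if
\[
h(\lambda x+(1-\lambda)z)\le\max\{h(x),h(z)\}-\lambda(1-\lambda)\frac\gamma2\|x-z\|^2
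\]
for all $x,z\in\R^n$ and $\lambda\in[0,1]$. For $0<\gamma\le L$, we write $\Q_{\gamma,L}$ for the class of $L$-smooth functions with this property, in all finite dimensions.

\begin{lemma}\label{lem:char} {\rm (\cite[Theorems 2 and 6]{VNC}, see also \cite[Section 3]{LMV})}
A differentiable function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma$ if and only if
\[
h(z)\le h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{z-x}\le-\frac\gamma2\|z-x\|^2 .
\]
\end{lemma}

Every $h\in\Q_{\gamma,L}$ has a unique minimizer $\overline x$ by \cite[Corollary 3]{Lara}. With $h^*:=h(\overline x)$, Lemma \ref{lem:char} and integration along $[\overline x,x]$ give
\begin{equation}\label{basic}
\ip{\nabla h(x)}{x-\overline x}\ge\frac\gamma2\|x-\overline x\|^2,\qquad
\frac\gamma4\|x-\overline x\|^2\le h(x)-h^*\le\frac L2\|x-\overline x\|^2 .
\end{equation}
In the proofs we normalize $\overline x=0$ and $h^*=0$.

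\begin{lemma}\label{lem:int}
Let $\mu\in\,]0,1]$, and let $(y_i,f_i,G_i)_{i\in I}$ be a family in $\R^n\times\R\times\R^n$ such that
\[
f_j-f_i-\ip{G_i}{y_j-y_i}\ge\mu\left(\|y_j-y_i\|^2+\|G_j-G_i\|^2\right),\quad\forall~i,j\in I.
\]
Then there is a $\mu$-strongly convex and $(3/\mu)$-smooth $B:\R^n\to\R$ with $B(y_i)=f_i$ and $\nabla B(y_i)=G_i$ for all $i$.
\end{lemma}

\begin{proof}
By \cite{AM} (see \cite{THG} for finite families), a convex $M$-smooth interpolant exists whenever the left-hand side is at least $\|G_j-G_i\|^2/(2M)$ for all $i,j$. Apply this with $M=2/\mu$ to $(y_i,f_i-\frac\mu2\|y_i\|^2,G_i-\mu y_i)$, and add $\frac\mu2\|\cdot\|^2$.
\end{proof}

We call the left-hand side in Lemma \ref{lem:int} the gap from $i$ to $j$.

\section{Strongly Quasiconvex Functions with Prescribed Gradients}\label{sec:3}

We define functions through their sublevel sets. This is a classical source of counterexamples (see \cite{BP} and references therein), but here both $\gamma$ and $L$ must be controlled up to constants.

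\subsection{Gluing Sublevel Sets}

The sublevel set at height $\frac12e^{-2u}$ will be $e^{-u}\{y:\Psi(y,u)\le1\}$, where $\Psi(\cdot,u)$ is strongly convex. The slope of $h$ is small where $\Psi$ increases quickly with $u$. Such fast changes are described by blocks $E_k$, which depend on a fast variable $\tau$ with $u=\varphi(\tau)$.

Let $\mu,a\in\,]0,1]$, $M\ge1$, $U\ge3$ and $R:=3/\sqrt\mu$. For $k$ in a set $\K\subseteq\Z$, let $\tau_k\in\R$, let $\Pi_k$ be an orthogonal projection of $\R^n$, and let $E_k:\R^n\times\R\to[0,+\infty[$. Put $u_k:=\varphi(\tau_k)$ and $v:=\sum_k\partial_\tau E_k$. We assume the following.
\begin{itemize}
\item[$(A1)$] $\varphi\in C^2(\R)$, $a\le\varphi'\le1$, $|\varphi''|\le M\sqrt{\varphi'}$ and $\varphi'(\tau_k)\le Ma$. Moreover, $|\varphi(\tau)-u_k|\le M\varphi'(\tau)$ if $|\tau-\tau_k|\le\frac34$.
\item[$(A2)$] $B:\R^n\to\R$ is $\mu$-strongly convex and $M$-smooth, $B(0)=0$ and $\nabla B(0)=0$.
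\item[$(A3)$] $E_k(y,\tau)$ is of class $C^3$ and convex in $y$, and its derivatives of orders $0$ to $3$ are bounded by $M$ for $\|y\|\le R$. We have $E_k=0$ if $\|\Pi_ky\|^2\le\mu$, and $\partial_\tau E_k=0$ if $|\tau-\tau_k|\ge\frac34$. Finally, $v\ge0$.
\item[$(A4)$] For each $u$, the set $\K(u):=\{k:|u-u_k|\le2U\}$ is finite, and $\sum_{k\in\K(u)}\|\Pi_ky\|^2\le5\|y\|^2$ for all $y$.
\end{itemize}

\begin{theorem}\label{th:glue}
There are $U$ and $C$, depending only on $\mu$ and $M$, such that under $(A1)$--$(A4)$ there exists $h\in\Q_{a/C,\,C}$ on $\R^n$, with minimizer $0$ and the following property. Let $y\in\R^n$, $\tau\in\R$, $u=\varphi(\tau)$ and
\[
\Phi:=B+\sum_{|\tau-\tau_k|<3}E_k(\cdot,\tau).
\]
Suppose that $\Phi(y)=1$, $v(y,\tau)\ge\mu$, and $\Pi_ky=0$ for all $k\in\K(u)$ with $|\tau-\tau_k|\ge3$. Then
\begin{equation}\label{prescribed}
h(e^{-u}y)=\frac12e^{-2u},\qquad
\nabla h(e^{-u}y)=\frac{e^{-u}\,\nabla\Phi(y)}{\ip{\nabla\Phi(y)}{y}+v(y,\tau)/\varphi'(\tau)} .
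\end{equation}
\end{theorem}

\begin{proof}
In this proof constants depend on $\mu$ and $M$, and $\|y\|\le R$. Let $q_k:=\|\Pi_ky\|^2$. Call $k$ active at $(y,u)$ if $k\in\K(u)$ and $q_k\ge\mu/4$. By $(A4)$, at most $20R^2/\mu$ indices are active. The other terms of the sums below vanish near $(y,u)$. In particular, $v$ has bounded derivatives up to order two. Put $\varrho_k(u):=\varrho((u-u_k)/U)$, and fix $U\ge3$ so large that $\sum_k|\varrho_k'|E_k\le\frac14$.

\emph{Step 1: a correction term.} The blocks alone would make the slope change too abruptly, so we surround each of them by a gradual transition. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $]-\infty,\mu/4]$ and $\chi=1$ on $[\mu/2,+\infty[$. Define
\[
D(t,q):=\left(t^2+a^2+(\mu-q)_+^{24}\right)^{1/2},\qquad W(t,q):=\chi(q)\,t\,D(t,q)^{-5/6}.
\]
We have $|t|\le D$ and $(\mu-q)_+\le D^{1/12}$, and $D\ge(\mu/2)^{12}$ if $q\le\mu/2$. Differentiation therefore gives, for $|t|\le2U$, $q\ge0$ and $i+j\le2$,
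\begin{equation}\label{Wbounds}
\partial_tW\ge\frac16\,\chi(q)D^{-5/6},\qquad
|\partial_t^i\partial_q^jW|\le C\,D^{\frac16-i-\frac j{12}} .
\end{equation}
Write $D_k$ and $W_k$ for the values at $(u-u_k,q_k)$. Let $\zeta_k(y,\tau):=\varrho(\frac{\tau-\tau_k}3)\,\chi(v(y,\tau))$ and, for a small constant $\eta>0$,
\[
F(y,u,\tau):=B(y)+\sum_k\varrho_k(u)\big(E_k+\eta(1-\zeta_k)W_k\big),\qquad
\Psi(y,u):=F(y,u,\varphi^{-1}(u)).
\]
By \eqref{Wbounds}, the $y$-derivatives of $(1-\zeta_k)W_k$ up to order two are bounded. For small $\eta$, the function $\Psi(\cdot,u)$ is thus $\frac\mu2$-strongly convex and $C$-smooth on $\|y\|\le R$. It vanishes at $0$ together with its gradient. Hence
\begin{equation}\label{Psi}
\frac\mu4\|y\|^2\le\Psi\le C\|y\|^2,\qquad \ip{\nabla\Psi}{y}\ge\Psi,
\end{equation}
where $\nabla$ refers to $y$.

Let $\sigma:=\ip{\nabla\Psi}{y}+\partial_u\Psi$. We have
\begin{align*}
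\partial_u\Psi={}&\frac1{\varphi'}\Big(v-\eta\sum_k\varrho_kW_k\,\partial_\tau\zeta_k\Big)
+\eta\sum_k\varrho_k(1-\zeta_k)\,\partial_tW_k\\
&+\sum_k\varrho_k'\big(E_k+\eta(1-\zeta_k)W_k\big).
\end{align*}
Note that $v\ge\mu/4$ wherever $\partial_\tau\zeta_k\ne0$. We may therefore fix $\eta$ so small that, on the set $\{\Psi=1\}$,
\begin{equation}\label{sigma}
\frac12+\frac v{2\varphi'}+\eta\sum_k\varrho_k(1-\zeta_k)\,\partial_tW_k\ \le\ \sigma\ \le\ \frac Ca .
\end{equation}

\emph{Step 2: second derivatives.} We claim that, on $\{\Psi=1\}$,
\begin{equation}\label{second}
\|\nabla\partial_u\Psi\|\le C\sigma^2,\qquad|\partial_u^2\Psi|\le C\sigma^3 .
\end{equation}

We first show that $D_k^{-2/3}\le C\sigma$ for every active $k$. This is clear if $D_k\ge(\mu/2)^{12}$. Otherwise $\chi(q_k)=\varrho_k=1$. If $\zeta_k\le\frac12$, then $\sigma\ge cD_k^{-5/6}$ by \eqref{Wbounds} and \eqref{sigma}. If $\zeta_k>\frac12$, then $v\ge\mu/4$, so $\sigma\ge c/\varphi'$. In this case we use $|((\varphi')^{3/2})'|\le\frac32M\varphi'$, which gives
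\[
\varphi'(\tau)^{3/2}\le Ma+\tfrac32M|u-u_k|\le CD_k .
\]
The assertion follows in all cases. Together with \eqref{Wbounds}, it yields
\[
|\partial_u\partial_\tau F|\le C\sigma^{5/4},\qquad
\|\nabla\partial_uF\|\le C\sigma^{11/8},\qquad
|\partial_u^2F|\le C\sigma^{11/4}.
\]
The derivatives $\partial_\tau F$, $\nabla\partial_\tau F$ and $\partial_\tau^2F$ are bounded.

Next, suppose that some first or second derivative of $F$ involving $\tau$ is nonzero at the point. We show that $(\varphi')^{-5/6}\le C\sigma$. If $v\ge\mu/4$, this follows from \eqref{sigma}. Otherwise all $\zeta_k$ vanish near the point, so the derivative comes from some $E_k$. Then $q_k\ge\mu$ and $|\tau-\tau_k|\le\frac34$. Hence $\varrho_k=1$ and $D_k\le(M+1)\varphi'$ by $(A1)$, and $\sigma\ge cD_k^{-5/6}\ge c(\varphi')^{-5/6}$. At such points, therefore,
\[
\frac{d\tau}{du}=\frac1{\varphi'}\le C\sigma^{6/5},\qquad
\left|\frac{d^2\tau}{du^2}\right|=\frac{|\varphi''|}{(\varphi')^3}\le M(\varphi')^{-5/2}\le C\sigma^3 .
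\]
The chain rule now gives \eqref{second}.

\emph{Step 3: the function $h$.} Fix $x\ne0$. By \eqref{Psi}, the function $u\mapsto\Psi(e^ux,u)$ tends to $0$ as $u\to-\infty$ and exceeds $1$ when $e^u\|x\|=R$. Whenever it equals $1$, its derivative is $\sigma>0$. So it equals $1$ at a unique $u(x)$, which is of class $C^1$ with $\nabla u=-e^u\nabla\Psi/\sigma$. Define $h(x):=\frac12e^{-2u(x)}$ and $h(0):=0$. Then
\begin{equation}\label{gradh}
\nabla h(x)=e^{-u}\,\frac{\nabla\Psi(y,u)}{\sigma(y,u)},\qquad u=u(x),\quad y=e^ux .
\end{equation}
Since $c\le\|y\|\le R$, we have $h(x)\asymp\|x\|^2$ and $\|\nabla h(x)\|\le C\|x\|$. Thus $h\in C^1(\R^n)$.

By \eqref{second}, the local Lipschitz constants of $\nabla\Psi/\sigma$ at a point of $\{\Psi=1\}$ are at most $C$ in $y$ and $C\sigma$ in $u$. The derivatives of $y$ and $u$ with respect to $x$ have norms at most $Ce^u$ and $Ce^u/\sigma$, respectively. By \eqref{gradh}, the local Lipschitz constant of $\nabla h$ is at most $C$ at every $x\neq0$. Hence $h$ is $C$-smooth.

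Let $h(z)\le h(x)$ with $x\ne0$, and let $u=u(x)$. Then $e^u\|z\|\le R$ and $\Psi(e^uz,u)\le1$. Strong convexity of $\Psi(\cdot,u)$ and \eqref{gradh} give
\[
\ip{\nabla h(x)}{z-x}\le-\frac\mu{4\sigma}\|z-x\|^2\le-ca\|z-x\|^2 .
\]
By Lemma \ref{lem:char}, $h$ is strongly quasiconvex with modulus $ca$.

\emph{Step 4: the prescribed values.} Let $(y,\tau)$ be as in the statement. Near this point, $\varrho_k=\zeta_k=1$ if $|\tau-\tau_k|<3$, and all other terms of $F$ vanish. So $\Psi=1$, $\nabla\Psi=\nabla\Phi$ and $\partial_u\Psi=v/\varphi'$ at $(y,u)$. Now \eqref{prescribed} follows from \eqref{gradh}.
\end{proof}

\subsection{Gradients Along a Helix}

Let $\xi(t)$ be proportional to $\cos^8(\pi t)$ on $[-\frac12,\frac12]$ and zero elsewhere, with $\xi\ge0$ and $\int\xi^2=1$. Then $\xi\in C^7(\R)$. Its autocorrelation $K(d):=\int\xi(t)\xi(t+d)\,dt$ is even and vanishes for $|d|\ge1$. It satisfies
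\begin{equation}\label{K}
K''(0)\le-\pi^2,\qquad K'<0\text{ on }]0,1[,\qquad K''(d)-K''(0)\ge cd^2\text{ for }|d|\le1 .
\end{equation}
The first assertion is Wirtinger's inequality. The other two follow from
\[
K'(d)=\int_0^{1/2}\xi'(t)\big(\xi(t-d)-\xi(t+d)\big)dt,\qquad
K''(d)-K''(0)=\frac12\int\big(\xi'(t+d)-\xi'(t)\big)^2dt .
\]

For integers $J>8$ and $\ell\ge20$, define an $\ell$-periodic curve in $\R^{\ell J}$ by
\[
\e(s)_l:=J^{-1/2}\sum_{i\in\Z}\xi\Big(\frac lJ-s+i\ell\Big),\qquad l\in\Z/\ell J\Z .
\]
For $i,j\le5$, it has the following properties.
\begin{itemize}
\item[$(H1)$] $\ip{\e^{(i)}(s)}{\e^{(j)}(s)}=(-1)^iK^{(i+j)}(0)$.
\item[$(H2)$] $\ip{\e^{(i)}(s)}{\e^{(j)}(s+d)}=(-1)^iK^{(i+j)}(d)+O(1/J)$ for $|d|\le1$. This inner product is zero for $1\le d\le\ell-1$.
\end{itemize}
Indeed, these inner products are Riemann sums. The sum in $(H1)$ is exact, because its integrand is a trigonometric polynomial of degree at most $8$ over one period.

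From now on $J$ is a sufficiently large absolute constant, while $\ell$ is at our disposal. Let $\Pi_k$ be the projection onto the coordinates $l$ for which $l/J$ is within distance $2$ of $k$ modulo $\ell$. Then $\Pi_k\e^{(i)}(s)=\e^{(i)}(s)$ if $|s-k|\le1$, and $\Pi_k\e^{(i)}(s)=0$ if $s$ is at distance at least $\frac52$ from $k$ modulo $\ell$. Assumption $(A4)$ holds as soon as the elements of each $\K(u)$ are distinct modulo $\ell$.

Below, $y(s)$ and $N(s)$ are linear combinations of $\e(s)$, $\e'(s)$ and $\e''(s)$, with coefficients that do not depend on $\ell$. The first result concerns a path that is almost tangent to the level sets.

\begin{proposition}\label{pr:tan}
There is an absolute constant $\vartheta_0>0$ with the following property. Let $0<a\le\vartheta_0$, and let $y$, $N$ and $\tau$ be defined on $[s_0-3,+\infty[$. Suppose that $\tau'$, $\tau''$, and the coefficients of $y-\e$ and $N+\e''$ with their first two derivatives, are bounded by $\vartheta_0$. Suppose also that
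\begin{equation}\label{compat}
-\ip N{y'}=\tau'\,(1-a\ip Ny).
\end{equation}
Then, for every $s_1>s_0$, there are $\ell$ and $h\in\Q_{a/C,\,C}$ with minimizer $0$ such that
\[
\nabla h\big(e^{-a\tau(s)}y(s)\big)=a\,e^{-a\tau(s)}N(s),\quad\forall~s\in[s_0,s_1].
\]
If the coefficients are constant and $\tau(s)=\vartheta s$ with $\vartheta>0$, then a single $h$ serves for all $s\in\R$.
\end{proposition}

\begin{proof}
Let $\eta>0$ be a small constant. Choose a smooth nondecreasing $f:\R\to[0,\eta]$ with $f'=0$ outside $]-\frac34,\frac34[$ and $f'=32$ near $0$. Take $\vartheta_0\le\eta$ so small that $f'=32$ on $[-3\vartheta_0,3\vartheta_0]$. Put
\[
\varphi(\tau):=a\tau,\qquad\tau_k:=\tau(k),\qquad
E_k(z,\tau):=f(\tau-\tau_k)\Big(\|\Pi_kz\|^2-\frac14\Big)_+^4 .
\]
In the first case let $\K=\Z\cap[s_0-3,s_1+3]$ and $\ell\ge s_1-s_0+20$. In the second case let $\K=\Z$ and $\ell\ge20+8U/(a\vartheta)$. Here $U$ depends only on the constants $\mu$ and $M$ found below, which do not depend on $\ell$. Then $(A1)$, $(A3)$ and $(A4)$ hold for any $\mu\le\frac14$ and a suitable $M$. At $(y(s),\tau(s))$, the only $k\in\K(u)$ with $\Pi_ky(s)\ne0$ satisfy $|k-s|<3$.

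It remains to choose $B$. Let $E(s)$, $\Gamma(s)$ and $v(s)$ be the sums over $|k-s|<3$ of $E_k$, $\nabla E_k$ and $\partial_\tau E_k$ at $(y(s),\tau(s))$. Then $E=O(\eta)$ in $C^2$ and $\Gamma=O(\eta)$ in $C^1$. The function $v$ is bounded in $C^1$, and $v\ge2$ because $\|y\|^2\ge\frac34$. Also $\ip Ny\ge1$ by $(H1)$ and \eqref{K}. Define
\[
\lambda:=\frac v{1-a\ip Ny}\ge2,\qquad b:=1-E,\qquad G:=\lambda N-\Gamma .
\]
By \eqref{compat}, $b'=-\ip\Gamma{y'}-v\tau'=\ip G{y'}$. So the gap
\[
\Delta(d):=b(s+d)-b(s)-\ip{G(s)}{y(s+d)-y(s)}
\]
satisfies $\Delta(0)=\Delta'(0)=0$. For $|d|\le1$, $(H2)$ gives
\[
\Delta''(d)=b''(s+d)-\ip{G(s)}{y''(s+d)}=\lambda(s)K^{(4)}(d)+O(\eta+1/J).
\]
Integrating twice and using \eqref{K}, we get $\Delta(d)\ge cd^2$ when $\eta$ and $1/J$ are small. If $d$ is at distance at least $1$ from $\ell\Z$, then $\Delta(d)=\lambda\ip Ny+O(\eta)\ge1$.

Add $(0,0,0)$ to the family $(y(s),b(s),G(s))$, which is $\ell$-periodic in the second case. The new gaps are $b(s)\ge\frac12$ and $\ip Gy-b\ge\frac12$. Since $y$ and $G$ are bounded and Lipschitz, Lemma \ref{lem:int} applies with an absolute $\mu\le\frac14$. It provides $B$ satisfying $(A2)$, with $\Phi(y(s))=1$ and $\nabla\Phi(y(s))=\lambda N$. The denominator in \eqref{prescribed} is $\lambda\ip Ny+v/a=\lambda/a$, and Theorem \ref{th:glue} gives the result.
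\end{proof}

The second result concerns a path that crosses the level sets transversally. Here the slope may vary along the path by an arbitrarily large factor.

\begin{proposition}\label{pr:trans}
Let the coefficients of $y$ and $N$ be $1$-periodic and bounded by $M_1$ in $C^3$. Suppose that $\|y\|^2\le\frac32$ and that, for some $c_1>0$,
\begin{equation}\label{descent}
\ip{N(s)}{y(s+d)-y(s)}\le-c_1d,\quad\forall~s\in\R,\ d\in[0,1].
\end{equation}
Let $\varphi$ satisfy $(A1)$ with constant $M_1$, $\K=\Z$ and $\tau_k=k$, and let $\varphi(k)=k\varepsilon$ for all $k$. Then there are $\ell$ and $h\in\Q_{a/C,\,C}$, with minimizer $0$ and $C=C(c_1,M_1)$, such that for all $s$,
\[
h\big(e^{-\varphi(s)}y(s)\big)=\tfrac12e^{-2\varphi(s)},\qquad
\nabla h\big(e^{-\varphi(s)}y(s)\big)\text{ is a positive multiple of }N(s).
\]
\end{proposition}

\begin{proof}
Constants depend on $c_1$ and $M_1$. Consider the affine functions $l_s(z):=\ip{N(s)}{z-y(s)}$. Letting $d\to0$ in \eqref{descent} gives $-\ip N{y'}\ge c_1$. So at $z=y(s+d)$ with $d\in[0,1]$, we have $l_s(z)\le-c_1d$ and $\partial_sl_s(z)\ge c_1-Cd$. For a small constant $\nu\in\,]0,1]$, it follows that
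\begin{equation}\label{tilt}
(l_s-\nu\,\partial_sl_s)(y(s+d))\le-\nu c_1,\quad\forall~d\in[0,1].
\end{equation}
By $(H2)$, the functions $l_s$ and $\partial_sl_s$ take the same values at $0$ as at $y(s+d)$ for $d\in[1,4]$. Hence \eqref{tilt} holds for $d\in[0,4]$. Moreover, there is a constant $\mu\in\,]0,\frac14]$ such that $l_s(z)$ and $(l_s-\nu\partial_sl_s)(z)$ are at most $-\nu c_1/2$ whenever $|s-k|\le1$ and $\|\Pi_kz\|^2\le\mu$.

Let $B:=\frac12\|\cdot\|^2$ and $b(s):=(1-B(y(s)))^{1/4}$, so that $b^4\ge\frac14$. Define
\[
A_s(z):=M_2\,l_s(z)+b(s)-\frac{\ip{y(s)}{z-y(s)}}{4b(s)^3},\qquad
\widetilde A_s:=A_s-\nu\,\partial_sA_s .
\]
We take the constant $M_2$ so large that
\begin{itemize}
\item[$(i)$] $\widetilde A_s(y(s+d))<0$ for $d\in[0,4]$;
\item[$(ii)$] $A_s(z)<0$ and $\widetilde A_s(z)<0$ if $|s-k|\le1$ and $\|\Pi_kz\|^2\le\mu$.
\end{itemize}
Let $\psi\ge0$ be smooth and supported in $]-\frac34,\frac34[$, with $\sum_k\psi(\cdot-k)=1$. Set
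\[
E_k(z,\tau):=\psi(\tau-k)\,\big(A_\tau(z)\big)_+^4+\frac1\nu\int_{-\infty}^\tau\psi(s-k)\,\big(\widetilde A_s(z)\big)_+^4\,ds .
\]
These functions are of class $C^3$, nonnegative and convex in $z$. By convexity of $t\mapsto t_+^4$,
\[
v=4(A_\tau)_+^3\,\partial_\tau A_\tau+\frac1\nu\,(A_\tau-\nu\,\partial_\tau A_\tau)_+^4\ \ge\ \frac1\nu\,(A_\tau)_+^4\ \ge\ 0 .
\]
Together with $(ii)$, this gives $(A3)$. Take $\ell\ge20+8U/\varepsilon$. Then $|k-\tau|\le\ell/4$ for all $k\in\K(\varphi(\tau))$. So $(A4)$ holds, and $\Pi_ky(\tau)=0$ for those $k\in\K(\varphi(\tau))$ with $|k-\tau|\ge3$.

By $(i)$, the integral terms with $|k-\tau|<3$ vanish near $z=y(\tau)$. Thus $\Phi=B+A_\tau^4$ there, and
\[
\Phi(y(\tau))=1,\qquad\nabla\Phi(y(\tau))=4b^3M_2N(\tau),\qquad v(y(\tau),\tau)\ge b^4\ge\mu .
\]
The result follows from Theorem \ref{th:glue}, since the denominator in \eqref{prescribed} is positive.
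\end{proof}

\section{Second-Order Gradient Dynamics}\label{sec:4}

\subsection{Constant Damping}

A trajectory of \eqref{ode} is a $C^1$ curve $x:[0,+\infty[\,\to\R^n$ such that $\dot x+\beta\nabla h(x)$ is of class $C^1$ and the equation holds. We define the worst-case rate by
\[
r(\alpha,\beta):=\inf\ \liminf_{t\to+\infty}\ \frac{-\log\|x(t)-\overline x\|}{t},
\]
where the infimum is over all $h\in\Q_{\gamma,L}$ and all trajectories.

We start with a convergence estimate. For $\alpha\le\sqrt L$, its exponent has the order obtained in \cite[Section 5.1]{LMV}.

\begin{proposition}\label{pr:lyap}
For every $\alpha>0$, we have $r(\alpha,0)\ge\dfrac{\alpha\gamma}{4(L+\alpha^2)}$.
\end{proposition}

\begin{proof}
Let $V:=h(x)+\frac14\|\dot x\|^2+\frac14\|\dot x+\alpha x\|^2$. By \eqref{basic},
\[
\frac{\alpha^2}8\|x\|^2\le V\le\frac{L+\alpha^2}\gamma\Big(\|\dot x\|^2+\frac\gamma2\|x\|^2\Big).
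\]
Along \eqref{ode} with $\beta=0$,
\[
\dot V=-\frac\alpha2\big(\|\dot x\|^2+\ip{\nabla h(x)}x\big)\le-\frac{\alpha\gamma}{2(L+\alpha^2)}\,V,
\]
and the result follows by integration.
\end{proof}

Next we construct slow trajectories.

\begin{proposition}\label{pr:slow}
There is an absolute constant $c_0>0$ such that, if $\gamma\le c_0L$, $\alpha^2\le c_0L$ and $\beta(\alpha+\sqrt\gamma)\le c_0$, then some $h\in\Q_{\gamma,L}$ and some trajectory of \eqref{ode} satisfy
\[
\|x(t)-\overline x\|\ge c\,\exp\Big(-C\,\frac\gamma L\,(\alpha+\beta\gamma)\,t\Big),\quad\forall~t\ge0 .
\]
\end{proposition}

\begin{proof}
For a curve $p$ of class $C^3$, put
\begin{equation}\label{flat}
x:=p+\beta\dot p,\qquad g:=-\ddot p-\alpha\dot p .
\end{equation}
Then $\ddot x+\alpha\dot x+\beta\dot g+g=0$. So it suffices to choose $p$, and then $h$ with $\nabla h(x(t))=g(t)$. We write $\D:=\frac d{ds}-\varepsilon$, where $\varepsilon>0$ is chosen below. The large constant $C_1$ is fixed in Case 1, and $c_0$ is chosen last.

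\medskip
\emph{Case 1: $\alpha^2\ge C_1\gamma$.} The ball will move slowly inward on one part of each period and quickly outward on the rest. Fix a smooth, even, $1$-periodic function $w_0\ge0$ which is nondecreasing on $[0,\frac12]$ and satisfies $|w_0'|\le\frac12$, and whose zero set is $[-\frac18,\frac18]+\Z$. Let
\[
P(s):=(1-\eta\sin2\pi s)\,\e(s),\qquad N_0:=-w_0P''-(1+w_0')P' .
\]

We claim that, for a small constant $\eta>0$ and large $J$, the pair $(P,N_0)$ satisfies \eqref{descent}. Consider
\[
Q_\eta(s,d):=\frac1d\ip{N_0(s)}{P(s)-P(s+d)}=-\int_0^1\ip{N_0(s)}{P'(s+td)}\,dt,
\]
with all inner products replaced by their limits as $J\to\infty$. This is a polynomial in $\eta$ whose coefficients are continuous on $[0,1]^2$, and
\[
Q_0(s,d)=w_0(s)\,\frac{K''(d)-K''(0)}d-(1+w_0'(s))\,\frac{K'(d)}d .
\]
By \eqref{K}, $Q_0>0$ except at the points with $w_0(s)=0$ and $d=1$. At those points
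\[
Q_\eta=-\ip{P'}P=2\pi\eta\,(1-\eta\sin2\pi s)\cos2\pi s,
\]
so that $Q_0=0$ and $\partial_\eta Q_\eta|_{\eta=0}>0$. By compactness, $\min Q_\eta>0$ for small $\eta>0$. We fix such an $\eta\le\frac1{10}$. The claim then follows from $(H2)$ for large $J$.

Now let $\delta,\varepsilon>0$ be small and put $w:=\delta+w_0$. Define
\[
\dot s=\alpha w(s),\quad s(0)=0,\qquad p(t):=e^{-\varepsilon s}P(s).
\]
Then \eqref{flat} gives $x=e^{-\varepsilon s}X(s)$ and $g=\alpha^2w\,e^{-\varepsilon s}N(s)$, where
\[
X:=P+\alpha\beta\,w\,\D P,\qquad N:=-w\,\D^2P-(1+w')\,\D P .
\]
By $(H1)$, the function $\varpi:=-\ip N{\D X}$ is $1$-periodic, and its derivatives of each fixed order are bounded. By the claim, $\varpi\asymp1$ when $\delta$, $\varepsilon$ and $\alpha\beta$ are small.

The height of the ball has to be
\[
H(s):=\frac{\alpha^2}\varepsilon\,e^{-2\varepsilon s}I(s),\qquad
I(s):=\varepsilon\int_0^{\infty}e^{-2\varepsilon s'}(w\varpi)(s+s')\,ds' .
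\]
Indeed, $I'=\varepsilon(2I-w\varpi)$, and so
\begin{equation}\label{height}
H'=-\alpha^2e^{-2\varepsilon s}w\varpi=\Big\langle g,\frac{dx}{ds}\Big\rangle<0 .
\end{equation}
The function $I$ is $1$-periodic, $I\asymp1$, and $I'=O(\varepsilon)$ in $C^2$. Define
\[
\varphi:=-\frac12\log\frac H{H(0)},\qquad y:=e^{\varphi}x=\Big(\frac{I(0)}I\Big)^{1/2}X .
\]
Then $\varphi(k)=k\varepsilon$ and $\varphi'=\varepsilon w\varpi/(2I)\asymp\varepsilon w$.

Assumption $(A1)$ holds with $a:=\min\varphi'\asymp\varepsilon\delta$. To see this, note that $|w_0'|\le C\sqrt{w_0}$, since $w_0\ge0$ has a bounded second derivative. Also $w(k)=\delta$, and $|\int_k^sw|\le Cw(s)$ for $|s-k|\le\frac34$ by the shape of $w_0$. As $\delta,\varepsilon,\alpha\beta\to0$, the pair $(y,N)$ tends to $(P,N_0)$ in $C^1$, uniformly in $\ell$. Thus Proposition \ref{pr:trans} applies with absolute constants once these three parameters are below an absolute threshold.

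Let $h_0$ be the resulting function and $h:=2H(0)h_0$. Along the curve, $h(x)=H$ and $\nabla h(x)$ is a multiple of $g$. By the chain rule and \eqref{height}, $\nabla h(x)=g$. Since $H(0)\asymp\alpha^2/\varepsilon$, the function $h$ is $(C\alpha^2/\varepsilon)$-smooth and has modulus $c\alpha^2\delta$. Hence $h\in\Q_{\gamma,L}$ if
\[
\delta=C_2\,\frac\gamma{\alpha^2},\qquad\varepsilon=C_2\,\frac{\alpha^2}L
\]
with a large constant $C_2$. The three parameters are below the threshold if $C_1$ is large and $c_0$ is small.

Finally, each period in $s$ takes time at least $1/(4\alpha\delta)$, so $s(t)\le1+4\alpha\delta t$. Therefore $\|x(t)\|\ge c\,e^{-4\alpha\delta\varepsilon t}$, and $\alpha\delta\varepsilon=C_2^2\,\alpha\gamma/L$.

\medskip
\emph{Case 2: $\alpha^2\le C_1\gamma$.} Now the ball runs along the helix at a uniform pace. With large constants $C_3$ and $C_4$, let
\[
\omega^2:=C_3\gamma,\qquad\theta:=\frac\alpha\omega,\qquad b:=\beta\omega,\qquad
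\varepsilon:=C_4\,\frac\gamma L\,(\theta+b).
\]
Put $s:=\omega t$ and $p(t):=e^{-\varepsilon s}\e(s)$. Then $x=e^{-\varepsilon s}y$ and $g=\omega^2e^{-\varepsilon s}N$, where
\[
y:=\e+b\,\D\e,\qquad N:=-\D^2\e-\theta\,\D\e .
\]
By $(H1)$, $\|\D\e\|$ and $\|\D^2\e\|$ are constant, and so $\ip{\D^2\e}{\D\e}=-\varepsilon\|\D\e\|^2$. Hence
\[
\vartheta:=-\ip N{\D y}=\big(\theta-\varepsilon(1+\theta b)\big)\|\D\e\|^2+b\,\|\D^2\e\|^2
\]
is constant. For small $c_0$, we have $\vartheta\asymp\theta+b$.

Put $a:=\varepsilon/\vartheta\asymp C_4\gamma/L$ and $\tau(s):=\vartheta s$. Then $-\ip N{y'}=\vartheta-\varepsilon\ip Ny$, which is \eqref{compat}. The other hypotheses of Proposition \ref{pr:tan} hold if $C_3$ is large and $c_0$ is small. Let $h_0$ be the resulting function and $h:=(\omega^2/a)h_0$. Then $\nabla h(x)=g$, and $h$ is $(C\omega^2/a)$-smooth with modulus $\omega^2/C$. So $h\in\Q_{\gamma,L}$ if we choose first $C_3$ and then $C_4$ large. Finally, $\|x(t)\|\ge c\,e^{-\varepsilon\omega t}$ and $\varepsilon\omega=C_4\frac\gamma L(\alpha+C_3\beta\gamma)$.
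\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:ode}
There is an absolute constant $C$ such that the following assertions hold for all $0<\gamma\le L$, $\alpha>0$ and $\beta\ge0$.
\begin{itemize}
\item[$(a)$] $\displaystyle\frac{\alpha\gamma}{4(L+\alpha^2)}\ \le\ r(\alpha,0)\ \le\ C\,\frac{\alpha\gamma}{L+\alpha^2}$. In particular, $\displaystyle\sup_{\alpha>0}r(\alpha,0)\asymp\frac\gamma{\sqrt L}$.
\item[$(b)$] $\displaystyle r(\alpha,\beta)\le C\gamma\Big(\beta+\frac1{\sqrt L}\Big)$.
\end{itemize}
\end{theorem}

\begin{proof}
The first inequality is Proposition \ref{pr:lyap}. Under the hypotheses of Proposition \ref{pr:slow}, we have $r(\alpha,\beta)\le C\frac\gamma L(\alpha+\beta\gamma)$, which implies both upper bounds.

If one of these hypotheses fails, take $h(x)=\frac\gamma2x^2$. The roots of $z^2+(\alpha+\beta\gamma)z+\gamma$ show that
\[
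r(\alpha,\beta)\le\min\Big\{\sqrt\gamma,\frac{2\gamma}\alpha\Big\}\le\frac{3\gamma}{\alpha+\sqrt\gamma},\qquad
r(\alpha,0)\le\min\Big\{\frac\alpha2,\frac{2\gamma}\alpha\Big\}\le\frac{3\alpha\gamma}{\gamma+\alpha^2}.
\]
The first estimate gives $(b)$, because $\alpha+\sqrt\gamma\ge\sqrt{c_0L}$ or $\beta(\alpha+\sqrt\gamma)\ge c_0$. The second gives $(a)$, because $\gamma+\alpha^2\ge c_0L$ when $\beta=0$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] For strongly convex $h$, we have $\ip{\nabla h(x)}x\ge h(x)+\frac\gamma2\|x\|^2$. The proof of Proposition \ref{pr:lyap} then gives a rate of order $\alpha\gamma/(\gamma+\alpha^2)$. So weakening convexity to quasiconvexity replaces $\gamma$ by $L$ in the denominator.
\item[$(ii)$] The first-order system $\dot x=-\beta\nabla h(x)$ already has rate $\beta\gamma/2$ by \eqref{basic}. Part $(b)$ shows that combining it with inertia gives no higher order than the better of the two separately.
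\item[$(iii)$] The curve $p$ in \eqref{flat} solves $\ddot p+\alpha\dot p+\nabla h(p+\beta\dot p)=0$ and decays at the same rate as $x$. So $(b)$ also holds for implicit Hessian-driven damping.
\item[$(iv)$] The theorem concerns guarantees that are uniform over $\Q_{\gamma,L}$. The functions constructed above have the same features at every scale. If $h$ is of class $C^2$ near $\overline x$, then the rate as $t\to+\infty$ is governed by $\nabla^2h(\overline x)$ instead.
\end{itemize}
\end{remark}

\subsection{Vanishing Damping}

Consider the system of Su, Boyd and Cand\`es \cite{SBC},
\begin{equation}\label{avd}
\ddot x(t)+\frac\alpha t\,\dot x(t)+\nabla h(x(t))=0 .
\end{equation}
For convex $h$ and $\alpha\ge3$, it satisfies $h(x(t))-h^*=O(t^{-2})$ with a dimension-free constant. On $\Q_{\gamma,L}$, such a bound requires $\alpha\ge cL/\gamma$, as we show next.

\begin{theorem}\label{th:avd}
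Let $\alpha>0$. Then the following assertions hold.
\begin{itemize}
\item[$(a)$] If $h\in\Q_{\gamma,L}$ and $t\ge t_0\ge\sqrt{\alpha(\alpha+1)/L}$, then every solution of \eqref{avd} satisfies
\[
h(x(t))-h^*\le\big(L\|x(t_0)-\overline x\|^2+\|\dot x(t_0)\|^2\big)\Big(\frac{t_0}t\Big)^{\frac{\alpha\gamma}{4L}} .
\]
\item[$(b)$] If $\gamma\le cL$, then there are $t_0>0$ and $0<\varepsilon\le C\alpha\gamma/L$ with the following property. For every $T>t_0$, some $h\in\Q_{\gamma,L}$ and some solution of \eqref{avd} satisfy $\|\dot x(t_0)\|\le C\sqrt\gamma$ and
\[
\|x(t)-\overline x\|=\Big(\frac{t_0}t\Big)^\varepsilon,\qquad
h(x(t))-h^*\ge\frac\gamma4\Big(\frac{t_0}t\Big)^{2\varepsilon},\quad\forall~t\in[t_0,T].
\]
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$: Let
\[
V:=h(x)+\frac12\|\dot x\|^2+\frac\alpha{2t}\ip x{\dot x}+\frac{\alpha(\alpha+1)}{4t^2}\|x\|^2 .
\]
For $t\ge t_0$, we have $h(x)\le V\le L\|x\|^2+\|\dot x\|^2$. By \eqref{avd} and \eqref{basic},
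\[
\dot V=-\frac\alpha{2t}\big(\|\dot x\|^2+\ip{\nabla h(x)}x\big)-\frac{\alpha(\alpha+1)}{2t^3}\|x\|^2\le-\frac{\alpha\gamma}{4Lt}\,V .
\]
Integration gives the assertion.

$(b)$: Let $\omega^2:=C_3\gamma$ and $a:=C_4\gamma/L\le\vartheta_0$. Put $k_1:=\|\e'\|^2$ and $\varepsilon:=\alpha k_1a/(1+k_1a)$. With $s=\omega t$ and primes denoting $s$-derivatives, define
\[
x:=s^{-\varepsilon}\e(s),\qquad g:=-\omega^2\Big(x''+\frac\alpha s\,x'\Big).
\]
Since $\|x'\|^2=s^{-2\varepsilon}(k_1+\varepsilon^2/s^2)$, the function
\[
H:=\omega^2\Big(\int_s^\infty\frac\alpha{s'}\|x'(s')\|^2ds'-\frac12\|x'\|^2\Big)
=\frac{\omega^2}{2a}\,s^{-2\varepsilon}\Big(1+\frac{k_2}{s^2}\Big)
\]
satisfies $H'=\ip g{x'}$, where $k_2:=a\varepsilon^2\big(\frac\alpha{1+\varepsilon}-1\big)$.

For large $s$, define $\tau$, $y$ and $N$ by
\[
H=\frac{\omega^2}{2a}e^{-2a\tau},\qquad x=e^{-a\tau}y,\qquad g=\omega^2e^{-a\tau}N .
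\]
The identity $H'=\ip g{x'}$ is then \eqref{compat}. We have $a\tau=\varepsilon\log s-\frac12\log(1+k_2/s^2)$. So $\tau'$, $\tau''$, and the coefficients of $y-\e$ and $N+\e''$ with their derivatives, tend to $0$ as $s\to+\infty$.

Proposition \ref{pr:tan} therefore applies for some $s_0\ge\varepsilon$ that does not depend on $T$, with $s_1=\omega T$. As in Case 2 above, $h:=(\omega^2/a)h_0$ belongs to $\Q_{\gamma,L}$ and satisfies $\nabla h(x)=g$ on $[s_0,s_1]$. Set $t_0:=s_0/\omega$. The rescaling $h\mapsto\lambda^2h(\cdot/\lambda)$, $x\mapsto\lambda x$ preserves $\Q_{\gamma,L}$ and \eqref{avd}. Taking $\lambda=s_0^\varepsilon$ and using \eqref{basic} completes the proof.
\end{proof}

\section{Discrete Systems: Methods with Finite Memory}\label{sec:5}

The family \eqref{method} contains gradient descent, the heavy ball method and the constant-parameter discretizations of \eqref{ode}. It also contains Nesterov's method, written for the points at which gradients are evaluated. As in \cite{GTD,LMV}, the initial points $x_0,\dots,x_{m-1}$ are arbitrary. Put
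\[
p(z):=z^m-\sum_{j=0}^{m-1}a_jz^{m-1-j},\qquad q(z):=\sum_{j=0}^{m-1}b_jz^{m-1-j}.
\]
On $h(x)=\frac\lambda2x^2$, the characteristic polynomial of the method is $p+\lambda q$.

\begin{remark}\label{rem:gd}
Gradient descent with step $1/L$ satisfies
\[
\|x_k-\overline x\|^2\le2\Big(1-\frac\gamma{2L}\Big)^k\|x_0-\overline x\|^2
\]
on $\Q_{\gamma,L}$. Indeed, let $V_k:=\|x_k\|^2+\frac2Lh(x_k)$. Then $V_k\le2\|x_k\|^2$, and \eqref{basic} and the descent lemma give $V_{k+1}\le V_k-\frac\gamma L\|x_k\|^2$.
\end{remark}

Following an idea of Goujaud, Taylor and Dieuleveut \cite{GTD}, we look for periodic orbits with a single frequency. Their cycles are regular polygons. We sample an ellipse instead, because it crosses the level sets transversally. The length of the gradient can then be changed at each sample point while the sublevel sets stay convex.

\begin{proposition}\label{pr:ell}
Let $X(t):=(\cos t,2\sin t)$. There are absolute constants $\theta_0>0$ and $C$ with the following property. If $\omega=2\pi/P\le1$ with $P\in\mathbb N$, and $|\theta|\le\theta_0$, then some $h\in\Q_{1/C,\,C/\omega}$ on $\R^2$ with minimizer $0$ satisfies
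\[
\nabla h(X(k\omega))=X(k\omega+\theta),\quad\forall~k\in\Z .
\]
\end{proposition}

\begin{proof}
We have $\ip X{X'}=3\sin t\cos t\ge1$ on $I:=[\frac\pi8,\frac{3\pi}8]$. Fix a smooth $2\pi$-periodic function $\psi\ge0$, not identically zero, whose support lies in the interior of $I$ modulo $2\pi$. For small $\theta$, there is $c_\theta=O(\theta)$ such that $G(t):=(1+c_\theta\psi(t))X(t+\theta)$ satisfies $\int_0^{2\pi}\ip G{X'}=0$. Then $f(t):=\frac12+\int_0^t\ip G{X'}$ is periodic.

For $\theta=0$, the family $(X(t),f(t),G(t))$ consists of points, values and gradients of $\frac12\|\cdot\|^2$. In general, the gap from $t$ to $t+d$ vanishes together with its $d$-derivative at $d=0$. It therefore differs from $\frac12\|X(t+d)-X(t)\|^2$ by $O(\theta d^2)$ for $|d|\le\pi$. The gaps to and from $(0,0,0)$ are $\frac12\|X(t)\|^2+O(\theta)$. By Lemma \ref{lem:int}, there is a $c$-strongly convex and $C$-smooth $F$ with minimizer $0$, such that $F(X)=f$ and $\nabla F(X)=G$.

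The levels $f(k\omega)$ with $k\omega\in I$ are $c\omega$-separated. Hence there is a smooth $S:\R\to\R$ with $S=0$ and $S'=1$ at these levels, and
\[
|S|\le C\omega,\qquad|S'|\le C,\qquad|S''|\le C/\omega .
\]
Define a smooth compactly supported function $\chi$ on $\R^2$ by
\[
\chi(\rho X(t)):=\varrho(4\rho-4)\Big(\frac1{1+c_\theta\psi(t)}-1\Big),\qquad\rho\ge0 .
\]
Its $C^2$ norm is $O(\theta)$. Let $h:=F+\chi\cdot(S\circ F)$. Then
\[
\nabla h=\big(1+\chi S'(F)\big)\nabla F+S(F)\nabla\chi .
\]
This map is $(C/\omega)$-Lipschitz, vanishes at $0$, and has the required values at the points $X(k\omega)$.

It remains to check strong quasiconvexity. Fix $x\in\R^2$. For small $|\chi|$ we have $|\chi S'|\le\frac12$, so the equation $T+\chi S(T)=h(x)$ has a unique solution $T(\chi)$. Its derivatives satisfy
\[
T'=-\frac{S}{1+\chi S'}=O(\omega),\qquad
T''=-\frac{2S'T'+\chi S''(T')^2}{1+\chi S'}=O(\omega).
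\]
So $\Psi(z):=F(z)-T(\chi(z))$ is strongly convex with an absolute modulus when $\theta_0$ is small. Moreover, $\Psi(x)=0$, and $h(z)\le h(x)$ if and only if $\Psi(z)\le0$. Since $\nabla h(x)=(1+\chi(x)S'(F(x)))\nabla\Psi(x)$, it follows that $\ip{\nabla h(x)}{z-x}\le-c\|z-x\|^2$ for such $z$. Lemma \ref{lem:char} completes the proof.
\end{proof}

We now show that every method which is fast on quadratic functions admits one of these orbits.

\begin{theorem}\label{th:disc}
Let $C_m:=(2m)^{Cm^2}$, where $C$ is a large absolute constant. For every $0<\gamma\le L$ and every method \eqref{method}, at least one of the following assertions holds.
\begin{itemize}
\item[$(a)$] For some $\lambda\in[\gamma,L]$, the polynomial $p+\lambda q$ has a root of modulus at least $1-C_m\gamma/L$.
\item[$(b)$] The method has a nonconstant periodic orbit on some function $h\in\Q_{\gamma,L}$ defined on $\R^2$.
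\end{itemize}
\end{theorem}

\begin{proof}
By scaling, assume $L=1$. Write $A:=C_m$ and suppose that $(a)$ fails. Then $A\gamma<1$, and $q(1)\ne0$ because $p(1)=0$. Define
\[
\Lambda(s):=-\frac{p(1+s)}{q(1+s)} .
\]
Since $(a)$ fails, $\Lambda(s)\notin[\gamma,1]$ whenever $|1+s|\ge1$. Let $\mathcal M(r)$ be the geometric mean of $|\Lambda|$ on the circle $|s|=r$. If $\Lambda(s)=\Lambda_0\prod_i(s-\sigma_i)/\prod_j(s-\pi_j)$, then Jensen's formula gives
\[
\mathcal M(r)=|\Lambda_0|\,\frac{\prod_i\max\{r,|\sigma_i|\}}{\prod_j\max\{r,|\pi_j|\}} .
\]
Thus $\mathcal M$ is piecewise monomial, with at most $2m$ pieces and exponents at most $m$.

\emph{Step 1: the two extreme scales.} Let $r_0:=A\gamma/(4m)$. The roots of $p+\gamma q$ and of $p+q$ are at distance more than $A\gamma$ from $1$. So on $|z-1|\le r_0$, each of these polynomials differs from its value at $1$ by a relative error of at most $e^{1/4}-1<0.3$. These values are $\gamma q(1)$ and $q(1)$. From
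\[
(1-\gamma)p=(p+\gamma q)-\gamma(p+q),\qquad(1-\gamma)q=(p+q)-(p+\gamma q),
\]
we obtain $|\Lambda|\le0.6\gamma/(0.7-1.3\gamma)\le2\gamma$ on $|s|\le r_0$. Hence $\mathcal M(r_0)/r_0\le8m/A$.

On $|z-1|=1$, both polynomials are bounded by $3^m$, and so $|q|\le3^{m+1}$. Since $p$ is monic, its geometric mean on this circle is at least $1$. Hence $\mathcal M(1)\ge3^{-m-1}$.

\emph{Step 2: an intermediate scale.} By the choice of $A$, we have $8m/A<A^{-2/3}$ and $A^{-1/3}<3^{-m-1}$. So $[r_0,1]$ contains an interval on which $\mathcal M(r)/r$ passes from $A^{-2/3}$ to $A^{-1/3}$ and stays between these two values. On one of the monomial pieces of this interval, $\mathcal M(r)/r$ grows by a factor of at least $A^{1/(6m)}$. On that piece, $\mathcal M$ has an exponent $k$ with $2\le k\le m$. The ratio of the endpoints of the piece is therefore at least $B^2$, where $B:=A^{1/(12m^2)}$.

Let $r$ be the geometric mean of these endpoints. Then $r\le1/B$ and
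\begin{equation}\label{scale}
\frac{A^{1/3}}{4m}\,\gamma\ \le\ \mathcal M(r)\ \le\ A^{-1/3}r .
\end{equation}
No $\sigma_i$ or $\pi_j$ has modulus in $]r/B,rB[$. Since $p$ and $q$ are real, it follows that
\begin{equation}\label{mono}
\Lambda(s)=\pm\,\mathcal M(r)\Big(\frac sr\Big)^k\big(1+O(m/B)\big),\qquad\frac r2\le|s|\le2r .
\end{equation}
The quantity $m/B$ is as small as we wish when the constant in the definition of $C_m$ is large.

\emph{Step 3: the periodic orbit.} Suppose that $k\ge3$, or that the sign in \eqref{mono} is positive. Then $\pm e^{ik\phi_0}=1$ for some $\phi_0\in[0,\pi/3]$. On the arc $s=re^{i\phi}$, $|\phi-\phi_0|\le\pi/(6k)$, the argument of $\Lambda$ passes through $0$. By \eqref{scale}, $\Lambda$ then takes a value in $[\gamma,1]$ at a point with $\operatorname{Re}s>0$, which is impossible. Hence $k=2$ and the sign is negative.

Let $\omega:=2\pi/\lceil2\pi/r\rceil$. Then $e^{i\omega}-1=ir(1+O(r))$, and \eqref{mono} gives
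\[
\Lambda(e^{i\omega}-1)=\lambda e^{i\theta},\qquad\tfrac12\mathcal M(r)\le\lambda\le2\mathcal M(r),\qquad|\theta|\le\theta_0 .
\]
Let $h_0$ be given by Proposition \ref{pr:ell}, and put $h:=\lambda h_0$. By \eqref{scale}, $\lambda/C\ge\gamma$ and $C\lambda/\omega\le1$, so $h\in\Q_{\gamma,1}$. For $j\in\Z$, the points $x_j:=X(j\omega)$ satisfy
\[
x_j=\operatorname{Re}\big(e^{ij\omega}(1,-2i)\big),\qquad
\nabla h(x_j)=\operatorname{Re}\big(\lambda e^{i\theta}e^{ij\omega}(1,-2i)\big).
\]
Since $p(e^{i\omega})+\lambda e^{i\theta}q(e^{i\omega})=0$, they form an orbit of \eqref{method}. This proves $(b)$.
\end{proof}

\begin{corollary}
The following assertions hold.
\begin{itemize}
\item[$(a)$] For every method \eqref{method}, there are a function $h\in\Q_{\gamma,L}$ of at most two variables and an orbit with
\[
\limsup_{k\to\infty}\|x_k-\overline x\|^{1/k}\ge1-C_m\frac\gamma L .
\]
\item[$(b)$] If $L/\gamma$ exceeds an absolute constant, then Nesterov's method, with step $1/L$ and momentum $(\sqrt L-\sqrt\gamma)/(\sqrt L+\sqrt\gamma)$, has a nonconvergent periodic orbit on some $h\in\Q_{\gamma,L}$ defined on $\R^2$.
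\end{itemize}
\end{corollary}

\begin{proof}
Part $(a)$ follows from either alternative of Theorem \ref{th:disc}. In part $(b)$ we have $m=2$, and all characteristic roots for $\lambda\in[\gamma,L]$ have modulus at most $1-\sqrt{\gamma/L}$ (see \cite{LRP}). This excludes the first alternative when $L/\gamma>C_2^2$, where $C_2$ denotes $C_m$ for $m=2$.
\end{proof}

By Remark \ref{rem:gd}, the order $\gamma/L$ in part $(a)$ is attained by gradient descent.

\section{Conclusions}

Inertia with constant coefficients gives exponential convergence on smooth strongly quasiconvex functions, but it does not give acceleration. The worst-case rate of the heavy ball system is of order $\alpha\gamma/(L+\alpha^2)$, and the vanishing damping $\alpha/t$ loses the factor $\gamma/L$ in its exponent. Every discrete method with fixed memory that is accelerated on quadratic functions can cycle in the plane.

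These results do not bound the oracle complexity of the class. They leave room for methods whose coefficients depend on the observed values and gradients, and they do not cover general time-dependent coefficients. We also do not know whether $C_m$ can be taken independent of $m$, or which is the smallest dimension in which Theorem \ref{th:ode}$(a)$ holds. Our continuous examples use a dimension that grows with $L/\alpha^2$.

\end{document}
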